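# A Short Proof of a Combined Stability Criterion for AC Grids, with Its Low-Frequency Approximations Made Explicit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hallinan and Lestas certify the small-signal stability of an AC grid whose subsystems, in a hybrid representation, are stable apart from their angle integrators. Their criterion combines eigenvalue conditions at zero frequency with any one of four tests at each positive frequency. Its derivation makes two low-frequency approximations: the network is treated as static, and a remainder in the angle–voltage decoupling is discarded. We give a short, self-contained proof in which each approximation is replaced by an explicit inequality, satisfied in particular when the neglected term is zero. The proof follows one scalar determinant and needs neither characteristic loci nor a resolvent expansion. The inequality on the decoupling remainder can be omitted on a sufficiently narrow, system-dependent band. A two-bus example shows that omitting it on an arbitrary band makes the criterion false.

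## I. Introduction

Grids with many independently designed devices need stability tests that can be carried out locally. Hallinan and Lestas developed such tests in [1], and extended them in [2] to a hybrid representation that accommodates unstable bus impedances. The main result of [2] is the proposition in its Section VI. It allows a bus-level test, an extended-subsystem test, a low-frequency test and a centralised test to be mixed across frequencies.

The main difficulty lies at the origin, where every bus has an integrator and the network has a null direction. In [2], the characteristic loci are split there into bounded and unbounded branches using the Laurent expansion of a singular resolvent [3]. Continuity of a group inverse then controls the branches on an indented contour, a further factorisation counts the poles at the origin, and the generalised Nyquist theorem [4] gives stability. The extended-subsystem test also relies on a spectral equivalence with a larger feedback loop, taken from [1].

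We avoid these steps by working with the determinant of the return difference, with the loop scaled by a gain $\tau\in[0,1]$. Near the origin, its lowest Taylor term deals with small gains, and two linear equations deal with all other gains. The same calculation counts the poles at the origin. Each decentralised test is handled by evaluating its inequalities on a null vector, and Rouché's theorem finishes the proof.

Several of these ideas have precedents. The closest is due to Bačić et al. [5], who divide a determinant by $s$ to remove the phase-shift mode and then apply a homotopy. They treat lossless static networks with devices that are passive after a loop shift, and their zero at the origin stays simple throughout the homotopy. Here, one zero per bus reaches the origin as $\tau\to0$. We handle this with the leading-order idea of low-gain integral control, due to Davison [6] and Morari [7]. Determinant homotopies for grids also appear in [8]. The bus-level argument is standard quadratic separation [9], [10], as in [1], and our summation over edges is in the manner of Tellegen's theorem [11].

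One qualification is necessary. If the low-frequency test of [2] is read as exact on any band where the network is static, the criterion is false. We therefore prove it with its two approximations stated as inequalities. The other three tests and the conclusion are unchanged, and every case in which the deduction in [2] is valid is covered.

Sections II and III give the background and the model. Section IV treats the tests at a single frequency and Section V treats the origin. Section VI combines them, Section VII gives the counterexample, and Section VIII concludes. The proofs are in the Appendix.

## II. Mathematical Background

### A. Notation and Definitions

We write $\mathbb C_+$ and $\bar{\mathbb C}_+$ for the open and closed right half-planes, $\mathbf 1$ for the vector of ones, and $J=\begin{bmatrix}0&-1\\1&0\end{bmatrix}$. The spectrum of a matrix is $\sigma(\cdot)$ and its least singular value is $\sigma_{\min}(\cdot)$. Norms are Euclidean or induced by the Euclidean norm.

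If $\operatorname{rank}A=\operatorname{rank}A^2$, the *group inverse* $A^\#$ is the unique solution of
$$AA^\#A=A,\qquad A^\#AA^\#=A^\#,\qquad AA^\#=A^\#A.$$
In particular, it exists when zero is an algebraically simple eigenvalue of $A$.

**Definition 1** ([1], [2]). A negative-feedback loop with return ratio $L$ is *stable* if $(I+L)^{-1}$ is proper, has no poles in $\bar{\mathbb C}_+\setminus\{0\}$, and has at most one pole at $0$, counted with multiplicity.

### B. Zeros of Analytic Functions

We use Rouché's theorem in the following form. If $g$ and $h$ are analytic near a closed disc and $|g-h|<|h|$ on its boundary, then they have equally many zeros inside it.

## III. Grid Model

### A. Hybrid Representation

We recall the model of [2]. There are $n$ buses, indexed by $i$. The edges, indexed by $k$, are the power lines together with one shunt at each bus, whose admittance may be zero. A line has incidence numbers $b_{ik}=1$ and $-1$ at its two ends, a shunt has $b_{ik}=1$ at its bus, and all other $b_{ik}$ vanish. Let $\mathcal E_i$ be the set of edges at bus $i$, and let $n_k\in\{1,2\}$ be the number of buses on edge $k$.

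With $2\times2$ edge admittances $Y_k(s)$, the network admittance $Y_N$ acts by
$$(Y_Nv)_i=\sum_k b_{ik}Y_ku_k,\qquad u_k:=\sum_i b_{ik}v_i. \tag{1}$$

At equilibrium, bus $i$ has voltage $v_i^\star=(v_i^D,v_i^Q)^T\ne0$, current $i_i^\star$, and powers $P_i=v_i^{\star T}i_i^\star$ and $Q_i=v_i^{\star T}Ji_i^\star$. Put
$$U_i^\dagger=\begin{bmatrix}v_i^D&v_i^Q\\v_i^Q&-v_i^D\end{bmatrix},\quad U_i^\ddagger=\begin{bmatrix}-v_i^Q&v_i^D\\v_i^D&v_i^Q\end{bmatrix},\quad W_i=\begin{bmatrix}-Q_i&P_i\\P_i&Q_i\end{bmatrix}.$$
The first two matrices are invertible. Each bus has a stable $2\times2$ low-pass filter $F_i(s)$ with $F_i(0)=I$. It also has a $2\times2$ hybrid transfer function $G_i(s)$, whose outputs are the angle and the normalised voltage magnitude. For these matrices, dropping the index denotes the direct sum over the buses.

The hybrid grid is the negative-feedback loop $[G,N]$, where
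$$N=U^\dagger Y_NU^\ddagger+WF,\qquad L=GN. \tag{2}$$
These are $\widetilde G_B$, $\widetilde N_H$ and $\widetilde L_H$ in [2].

### B. Angle and Voltage Channels

When separating the two channels, we list all angles before all voltages, which changes $L$ by a permutation similarity. In this ordering, define
$$\Lambda=\begin{bmatrix}sI_n&0\\0&I_n\end{bmatrix},\qquad M=\Lambda L=\begin{bmatrix}A&B\\C&D\end{bmatrix},\qquad e=\begin{bmatrix}\mathbf 1\\0\end{bmatrix}. \tag{3}$$
The blocks $A,B,C,D$ are $\widetilde L_{\omega\delta},\widetilde L_{\omega v},\widetilde L_{v\delta},\widetilde L_{vv}$ in [2]. A subscript $0$ denotes their values at $s=0$. The following three assumptions are all made in [2].

**Assumption 1.** $\Lambda G$ and $N$ are real-rational with no poles in $\bar{\mathbb C}_+$, and $L$ is proper.

**Assumption 2.** Every $2\times2$ block of $Y_N(0)$ is a real combination of $I$ and $J$, and the equilibrium satisfies $i^\star=Y_N(0)v^\star$.

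The first column of $U_i^\ddagger$ is $Jv_i^\star$, and the blocks of $Y_N(0)$ commute with $J$. The component of $N(0)e$ at bus $i$ is therefore
$$U_i^\dagger Ji_i^\star+W_i\begin{bmatrix}1\\0\end{bmatrix}=\begin{bmatrix}Q_i\\-P_i\end{bmatrix}+\begin{bmatrix}-Q_i\\P_i\end{bmatrix}=0.$$
Consequently,
$$M(0)e=0,\qquad\text{that is,}\qquad A_0\mathbf 1=C_0\mathbf 1=0. \tag{4}$$

**Assumption 3.** Zero is an algebraically simple eigenvalue of $A_0$.

## IV. Pointwise Stability Conditions

Fix $s=j\omega$ with $0<\omega\le\infty$, and suppress the argument $s$. Each test is understood to require that the matrices appearing in it exist and are finite. The centralised test is
$$\det(I+\tau L)\ne0\qquad\text{for all }\tau\in[0,1]. \tag{5}$$
The other three tests are sufficient conditions for (5).

### A. Bus-Level Condition

**(C1)** For each $\tau\in[0,1]$, there are Hermitian $4\times4$ matrices $\Pi^i$ such that
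$$\begin{bmatrix}G_i\\I\end{bmatrix}^*\Pi^i\begin{bmatrix}G_i\\I\end{bmatrix}>0\quad\text{for all }i,\qquad \begin{bmatrix}I\\-\tau N\end{bmatrix}^*\Pi\begin{bmatrix}I\\-\tau N\end{bmatrix}\le0. \tag{6}$$
Here each of the four blocks of $\Pi$ is the direct sum of the corresponding $2\times2$ blocks of the $\Pi^i$.

### B. Extended Subsystem-Level Condition

Absorb the term $WF$ into the shunts by setting
$$\widetilde Y_k=Y_k+(U_i^\dagger)^{-1}W_iF_i(U_i^\ddagger)^{-1}$$
for the shunt at bus $i$, and $\widetilde Y_k=Y_k$ for a line. With $Z_i=U_i^\ddagger G_iU_i^\dagger$, the extended subsystem of [2] is the block matrix
$$E_i=\big[\,b_{ik}b_{il}Z_i\widetilde Y_l\,\big]_{k,l\in\mathcal E_i}. \tag{7}$$

**(C2)** Each edge has $2\times2$ matrices $\pi_{12}^k$ and $\pi_{22}^k=(\pi_{22}^k)^*\ge0$ such that
$$-\pi_{12}^k-(\pi_{12}^k)^*+n_k\pi_{22}^k\le0\quad\text{for all }k, \tag{8a}$$
$$\Pi_{12}^iE_i+E_i^*(\Pi_{12}^i)^*+\Pi_{22}^i>0\quad\text{for all }i, \tag{8b}$$
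where $\Pi_{12}^i=\oplus_{k\in\mathcal E_i}\pi_{12}^k$ and $\Pi_{22}^i=\oplus_{k\in\mathcal E_i}\pi_{22}^k$.

### C. Decoupled Condition

Let $R=D-CA^\#B$. The low-frequency conditions of [2] are
$$\sigma(A)\setminus\{0\}\subset\mathbb C_+,\qquad \sigma(R)\cap(-\infty,-1]=\emptyset. \tag{9}$$
Exact elimination of the angles gives $R_\tau=D-\tau C(sI+\tau A)^{-1}B$ in place of $R$. The difference $R_\tau-R$ is the term written $\mathcal O(s\lambda)$ in [2, Section V-B], evaluated at $\lambda=-1/\tau$. It is discarded there, whereas we state how small it must be.

**(C3)** The frequency is finite, (9) holds, and
$$\tau\|R_\tau-R\|<\sigma_{\min}(I+\tau R)\qquad\text{for all }\tau\in(0,1]. \tag{10}$$

The right-hand side of (10) is positive by (9). Thus (C3) reduces to (9) when the discarded term is zero.

**Lemma 1.** Each of (C1), (C2) and (C3) implies (5).

*Proof:* See Appendix A. ∎

## V. Low-Frequency Analysis

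To study the origin, define
$$X(s,\tau)=\Lambda(s)+\tau M(s),\qquad f(s,\tau)=\frac{\det X(s,\tau)}{s}=s^{n-1}\det(I+\tau L(s)). \tag{11}$$
Let $H(\tau)$ be the matrix obtained from
$$\begin{bmatrix}A_0&\tau B_0\\C_0&I+\tau D_0\end{bmatrix}$$
by replacing its first column with $e$. This amounts to fixing the first angle as a reference and taking the common frequency offset as an unknown instead.

In [2], the network is treated as static at low frequencies, and the identity $M(s)e=0$ is used throughout that band. We need only
$$\|M'(0)e\|<\gamma:=\min_{\tau\in[0,1]}\sigma_{\min}(H(\tau)). \tag{12}$$

**Lemma 2.** Let Assumptions 1–3 hold, and let (9) hold at $s=0$. Then $\gamma>0$, so (12) is satisfied whenever $M(s)e=0$ near the origin. If (12) holds, then $f$ is analytic at $s=0$, $f(0,1)\ne0$, and there is an $r>0$ such that (5) holds for all $s\in\bar{\mathbb C}_+$ with $0<|s|\le r$.

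*Proof:* See Appendix B. ∎

## VI. Combined Stability Criteria

**Proposition 3.** Let Assumptions 1–3 hold, let (9) hold at $s=0$, and suppose that $M(s)e=0$ near the origin or, more generally, that (12) holds. Take $r$ from Lemma 2. Then $[G,N]$ is stable if, at each $s=j\omega$ with $r<\omega\le\infty$, at least one of the following holds:

- the bus-level condition (C1);
- the extended-subsystem condition (C2);
- the decoupled condition (C3);
- the centralised condition (5).

In particular, it suffices that one of them holds at every $\omega\in(0,\infty]$, which can be checked without knowing $r$.

*Proof:* See Appendix C. ∎

*Remark 1.* The first, second and fourth tests are exactly those of [2]. The third test of [2] asks for (9) alone, on a band $\omega\le\omega_l$. Proposition 3 justifies that form whenever $\omega_l\le r$, and on any wider band where (10) holds. More generally, the proof in [2] uses the third test on the imaginary axis only to deduce (5). Every case in which that deduction is valid is therefore covered here. We need the zero eigenvalue of $A(s)$ to be simple only at $s=0$, and we make no separate connectivity assumption.

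*Remark 2.* We include $\omega=\infty$, in keeping with the compactified contour of [1]. Condition (5) is automatic there if $L$ is strictly proper. For a merely proper loop this point matters: the scalar $L=-2s/(s+1)$ satisfies (5) at every finite frequency, yet its closed loop has a pole at $s=1$.

## VII. Case Study: Two-Bus System

It is well known that resistive lines can destabilise conventional droop control. We use this effect to show that (10) cannot be deleted.

Take two unloaded buses with $v_1^\star=v_2^\star=(1,0)^T$, joined by a line with constant admittance $\tfrac12(3I-J)$. No current flows at equilibrium, so $W=0$ and the filters have no effect. Their cutoff frequencies may be taken above $2$. Both buses use the droop law of [2, Section III-C] with unit gains and time constants:
$$G_i(s)=\frac1{s+1}\begin{bmatrix}1/s&0\\0&1\end{bmatrix}.$$
The network is connected and exactly static. With the projector $T=\tfrac12\begin{bmatrix}1&-1\\-1&1\end{bmatrix}$, we obtain
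$$A=D=\frac{T}{s+1},\qquad B=-C=\frac{3T}{s+1},\qquad R=\frac{10\,T}{s+1}.$$
Hence $M(s)e=0$, the zero eigenvalue of $A(s)$ is simple, and (9) holds, at every $s\in\bar{\mathbb C}_+$.

Direct calculation gives
$$\det(I+\tau L)=\frac{s^3+(2+\tau)s^2+(1+2\tau)s+\tau+10\tau^2}{s(s+1)^2}. \tag{13}$$
At $s=j\omega$, the numerator has imaginary part $\omega(1+2\tau-\omega^2)$. Since also $L(\infty)=0$, condition (5) holds for $\sqrt3<\omega\le\infty$. With $\omega_l=2$, the third test of [2] therefore covers $\omega\le2$, and the fourth covers all remaining frequencies.

At $\tau=1$, however, the numerator of (13) is $(s+1)^3+10$. The closed loop has poles at
$$s=-1+10^{1/3}e^{\pm j\pi/3}\approx0.077\pm1.866j,$$
which lie in $\mathbb C_+$ because $10>8$. The grid is unstable.

Replacing $G_i(s)$ by $G_i(s/\kappa)$ gives the same failure with $\omega_l=2\kappa$, for any $\kappa>0$. A band on which (9) alone suffices must therefore depend on the bus dynamics as well as the network. The example does not contradict the Kundur case study in [2], where the exact low-frequency loci were also examined.

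## VIII. Conclusion

With its two approximations expressed by (10) and (12), the criterion of Hallinan and Lestas follows from elementary linear algebra, one Taylor term and Rouché's theorem. Inequality (12) is automatic under their static-network identities. Inequality (10) is unnecessary sufficiently close to the origin, but cannot be omitted in general.

## Appendix

### A. Proof of Lemma 1

Suppose (5) fails. Then $\phi=-\tau GN\phi$ for some $\tau\in(0,1]$ and $\phi\ne0$. We show that each condition gives a contradiction.

*(C1).* Put $w=-\tau N\phi$. Then $\phi=Gw$, so $w\neq0$, and
$$z:=\begin{bmatrix}G\\I\end{bmatrix}w=\begin{bmatrix}I\\-\tau N\end{bmatrix}\phi.$$
The bus inequalities in (6) sum to $z^*\Pi z>0$, while the network inequality gives $z^*\Pi z\le0$.

*(C2).* Put $v=U^\ddagger\phi\neq0$, define $u_k$ by (1), and let $z_i=[u_k]_{k\in\mathcal E_i}$. Some $z_i$ is nonzero, because the shunt at bus $i$ has $u_k=v_i$. By (2), the equation for $\phi$ reads
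$$v_i=-\tau Z_i\sum_l b_{il}\widetilde Y_lu_l.$$
By (7), block $k$ of $\tau E_iz_i$ is therefore $-b_{ik}v_i$. Evaluate (8b) on $z_i$, multiply by $\tau$, and sum over the buses. Since $\sum_ib_{ik}v_i=u_k$,
$$\begin{aligned}0&<\sum_i\sum_{k\in\mathcal E_i}\Big(-2\Re\big(u_k^*\pi_{12}^kb_{ik}v_i\big)+\tau u_k^*\pi_{22}^ku_k\Big)\\&=\sum_ku_k^*\big(-\pi_{12}^k-(\pi_{12}^k)^*+\tau n_k\pi_{22}^k\big)u_k\le0.\end{aligned}$$
The last step uses (8a), $\tau\le1$ and $\pi_{22}^k\ge0$.

*(C3).* The nonzero imaginary number $-s/\tau$ is not an eigenvalue of $A$, by (9). Block elimination gives
$$s^n\det(I+\tau L)=\det(sI+\tau A)\det(I+\tau R_\tau).$$
The first factor on the right is nonzero, and so is the second by (10). ∎

### B. Proof of Lemma 2

*Step 1: $H(\tau)$ is invertible for $\tau\in[0,1]$.* Write a null vector as $(\alpha,x_2,\dots,x_n,y)$ with $y\in\mathbb C^n$, and put $x=(0,x_2,\dots,x_n)^T$. Then
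$$\alpha\mathbf 1+A_0x+\tau B_0y=0,\qquad C_0x+(I+\tau D_0)y=0. \tag{14}$$
By (4) and Assumption 3,
$$\ker A_0^2=\ker A_0=\operatorname{span}(\mathbf 1)\subseteq\ker C_0.$$
Hence $A_0^\#\mathbf 1=(A_0^\#)^2A_0\mathbf 1=0$. Also $C_0A_0^\#A_0x=C_0x$, because $x-A_0^\#A_0x\in\ker A_0$.

Subtracting $C_0A_0^\#$ times the first equation in (14) from the second leaves $(I+\tau R(0))y=0$. So $y=0$ by (9). The first equation now gives $A_0^2x=0$, so $x$ is a multiple of $\mathbf 1$. Its first entry is zero, so $x=0$ and $\alpha=0$. Continuity on $[0,1]$ gives $\gamma>0$.

*Step 2: positive gains at $s=0$.* In $X$, add columns $2,\dots,n$ to the first column and divide that column by $s$. The resulting matrix has determinant $f$. Its first column is $e+\tau M(s)e/s$, which is analytic at $s=0$ by (4). Thus $f$ is a polynomial in $\tau$ whose coefficients are analytic at $s=0$.

At $s=0$, columns $2,\dots,n$ each have a factor $\tau$, so
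$$f(0,\tau)=\tau^{n-1}\det\Big(H(\tau)+\tau\big[\,M'(0)e\;\;0\;\cdots\;0\,\big]\Big).$$
By (12), the matrix added to $H(\tau)$ has norm less than $\gamma$. Hence $f(0,\tau)\ne0$ for $0<\tau\le1$.

*Step 3: small gains.* As $\rho=|s|+|\tau|\to0$,
$$X=\begin{bmatrix}sI+\tau A_0+O(\rho^2)&O(\rho)\\O(\rho)&I+O(\rho)\end{bmatrix},$$
so $\det X=\det(sI+\tau A_0)+O(\rho^{n+1})$. Let $\mu_1,\dots,\mu_{n-1}\in\mathbb C_+$ be the nonzero eigenvalues of $A_0$, with multiplicity. Dividing the Taylor series of $\det X=sf$ by $s$, term by term, gives
$$f(s,\tau)=\prod_{k=1}^{n-1}(s+\tau\mu_k)+O(\rho^n). \tag{15}$$
The product is homogeneous of degree $n-1$ and has no zero on the compact set $\{\Re s\ge0,\ \tau\ge0,\ \rho=1\}$. For $\Re s\ge0$ and $\tau\ge0$, its modulus is therefore at least $c\rho^{n-1}$ for some $c>0$. By (15), there is a $\delta\in(0,1)$ such that $f\ne0$ whenever $s\in\bar{\mathbb C}_+$, $0<|s|\le\delta$ and $0\le\tau\le\delta$.

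Finally, Step 2 and compactness of $[\delta,1]$ give an $r\in(0,\delta]$ such that $f\ne0$ for $|s|\le r$ and $\delta\le\tau\le1$. The claim follows from (11). ∎

### C. Proof of Proposition 3

Let $d(s,\tau)=\det(I+\tau L(s))$ and
$$\Omega=\{s\in\bar{\mathbb C}_+:|s|\ge r\}\cup\{\infty\}.$$
This set is compact in the Riemann sphere, and $d$ is continuous on $\Omega\times[0,1]$ by Assumption 1. By Lemmas 1 and 2 and conjugate symmetry, $d$ has no zero with $s$ on the boundary of $\Omega$.

Suppose $d$ has a zero in $\Omega\times[0,1]$, and choose one, $(s_0,\tau_0)$, with $\tau_0$ least. Then $s_0$ is interior, and $\tau_0>0$ because $d(\cdot,0)=1$. The rational function $d(\cdot,\tau_0)$ is not identically zero, so it has no zero on the boundary of some small disc in $\Omega$ centred at $s_0$. By Rouché's theorem, $d(\cdot,\tau)$ has a zero in that disc for $\tau$ slightly below $\tau_0$. This contradicts the choice of $\tau_0$.

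Together with Lemma 2, this shows that $I+L$ is invertible on $\bar{\mathbb C}_+\setminus\{0\}$ and at infinity. Its inverse is therefore proper and has no poles in $\bar{\mathbb C}_+\setminus\{0\}$. Near the origin,
$$(I+L(s))^{-1}=\frac{\operatorname{adj}(X(s,1))\,\Lambda(s)}{s\,f(s,1)},\qquad f(0,1)\ne0.$$
Any pole at $0$ thus has order one. Its residue has rank at most one, because $X(0,1)$ is singular and the adjugate of a singular matrix has rank at most one. There is therefore at most one pole at the origin, counted with multiplicity. ∎
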